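\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\KL}{\operatorname{KL}}

\title{EvoCover: Evaluation Complexity of Partly Visible\\ Ellipsoidal Funnels in Black-Box Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizers such as CMA-ES and EvoGrad rely on the idea that an ellipsoid fitted to good samples can follow the global trend of a rugged objective. We ask how much of such a trend has to be visible. Suppose that an ellipsoidal domain in $\R^d$ contains $L$ unknown nested ellipsoids, each with half the volume of the previous one, and that a fraction $\alpha\le1/2$ of the $j$-th ellipsoid ranks in the best $V2^{-j}$ of the domain. The objective is otherwise an arbitrary measurable function. We give a comparison-based algorithm, EvoCover, that finds a point in the best $V2^{-L}$ of the domain with
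$\tilde O(d^3L)\,(V/\alpha)^{O(\alpha^{-2}\log(1/\alpha))}$
evaluations. For each fixed $\alpha$ this is polynomial, whatever the condition numbers and the number of local minima. For small $\alpha$, $V\ge2$, and large enough $d$ and $L$, every algorithm needs $V^{\Omega(\alpha^{-2}\log(1/\alpha))}$ evaluations, so the exponent of $V$ has the optimal order. If the ellipsoids all have the shape of the domain, the exponent drops to an absolute constant. The main tool is a covering theorem for ellipsoids whose exponent is independent of the dimension, proved by analyzing multi-parent recombination. The bounds count evaluations; we do not claim polynomial running time.
\end{abstract}

\section{Introduction}\label{sec:intro}

In black-box optimization (BBO), the objective can only be probed point by point, and the main cost is the number of probes. Without assumptions on the objective, this number is exponential in the dimension. Practical methods nevertheless do well on many multimodal problems. The usual explanation is that these problems have a \emph{global structure}, which a Gaussian search distribution can follow when local information is misleading.

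EvoGrad \cite{evograd} is built on this explanation. It weights the regression loss of Explicit Gradient Learning \cite{egl} by the Gaussian that CMA-ES \cite{cma} fits to the best samples, and its experiments show trajectories that pass by local minima. The same paper reports an obstacle in code generation, where candidates may simply be incorrect. These observations raise a basic question. \emph{If an ellipsoidal trend shows on only a small part of the points, and an adversary controls the rest, can the trend still be followed with polynomially many evaluations?}

Two difficulties combine here. The good points may contain many decoys, so a single fitted ellipsoid can be meaningless. Also, most of the true ellipsoid may be missing from the good points, so it cannot be identified even from unlimited data. The part that is invisible at one scale may be where the optimum appears at a later scale.

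We answer the question in terms of the visible fraction $\alpha$ and the volume ratio $V$ between the good points and the trend (Definition~\ref{def:funnel}). Write
\[
\kappa(\alpha)=\alpha^{-2}\log(1/\alpha).
\]
\begin{itemize}
\item \textbf{Any constant fraction suffices.} EvoCover follows $L$ halvings of a nested ellipsoidal trend with $\tilde O(d^3L)(V/\alpha)^{O(\kappa(\alpha))}$ evaluations, which it uses only for comparisons. The objective need not be continuous or bounded, and its sublevel sets may have empty interior.
\item \textbf{The exponent has the optimal order.} For small $\alpha$, $V\ge2$, and large enough dimension and depth, $V^{\Omega(\kappa(\alpha))}$ evaluations are necessary, even with exact function values.
\item \textbf{The exponent is the price of an unknown shape.} If all the ellipsoids have the shape of the domain, the budget is polynomial in $1/\alpha$ as well. At $\alpha=d^{-1/4}$ and $V=2$, this separates a polynomial budget from $\exp(\Omega(\sqrt d\log d))$.
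\end{itemize}
These are statements about evaluations, with unrestricted computation between them. They are not convergence theorems for CMA-ES or EvoGrad.

\textbf{Related works:}
Recent analyses of evolution strategies treat strongly convex quadratics \cite{kimura} and linear convergence to local minima \cite{gissler}. Global convergence of related methods has been proved under regularity and growth conditions \cite{fornasier}. Another line of work exploits favorable geometry of a smoothed objective \cite{hazan,yi}. In our model, smoothed values can be arbitrarily large or infinite.

The closest guarantees with polynomial dependence on the dimension concern approximately convex functions. Belloni et al.\ \cite{belloni} minimize to accuracy $\varepsilon$ a function that is everywhere within $O(\varepsilon/d)$ of a convex one, and Risteski and Li \cite{risteski} study the largest tolerable uniform error. Ge, Lee and Risteski \cite{ge} sample from mixtures of Gaussians with a common covariance. These algorithms run in polynomial time, and the first two allow general convex trends. Our model is narrower in the shape of the trend, but it asks for no upper bound on the objective at most points.

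Measuring progress by rank goes back to pure adaptive search \cite{pas}, which assumes that sublevel sets can be sampled. RankOpt \cite{rankopt} keeps the ranking rules that agree with the data, assuming that the true rule lies in a known class. EvoCover also keeps all plausible hypotheses, but here the true one may disagree with most of the data. Each of its stages combines outliers, as in list-decodable learning \cite{csv}, with truncation by an unknown set, under which Gaussian estimation is in general impossible \cite{truncated}. We avoid estimation by covering all hypotheses at once.

Recombination that preserves the mean and covariance of a population is an established design idea \cite{kita}. The size of a union of sets in which a given set is dense is the subject of halo problems in differentiation theory \cite{guzman}, and affine combinations of points were used for the Kakeya problem by Bourgain \cite{bourgain}. To our knowledge, the recombination and covering inequalities below are new.

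\textbf{Outline:}
Section~\ref{sec:background} defines the model. Sections~\ref{sec:recomb} and~\ref{sec:cover} state the two geometric results, and Section~\ref{sec:alg} turns them into EvoCover. Section~\ref{sec:lower} gives the lower bound, Section~\ref{sec:app} an application, and Section~\ref{sec:conclusion} open problems. The appendix contains the full algorithm and the proofs.

\section{Background}\label{sec:background}

\textbf{BBO and ranks:}
The domain $\Omega\subset\R^d$ is a known solid ellipsoid, and $f:\Omega\to\R\cup\{+\infty\}$ is Borel measurable. The value $+\infty$ can stand for a failed evaluation. For $A\subset\Omega$ let $|A|=\vol A/\vol\Omega$. The \emph{rank} of a point is
\[
\rho(x)=|\{y\in\Omega:f(y)\le f(x)\}|.
\]
The set $\{\rho\le a\}$ has measure at most $a$, so uniform sampling needs at least $1/a$ evaluations on average to reach rank $a$. Algorithms do not observe ranks.

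\textbf{Funnels:}
CMA-ES searches in a region described by a mean and a covariance matrix, that is, in an ellipsoid. The following definition asks that some shrinking sequence of such regions be correlated with the good points.

\begin{definition}\label{def:funnel}
Let $0<\alpha\le1/2$ and $V\ge1$. An \emph{$(\alpha,V,L)$-funnel} of $f$ is a sequence of ellipsoids $\Omega=E_0\supset E_1\supset\dots\supset E_L$ with $|E_j|=2^{-j}$ and
\[
\big|\{x\in E_j:\rho(x)\le V2^{-j}\}\big|\ \ge\ \alpha|E_j|\qquad(j=1,\dots,L).
\]
The funnel is \emph{round} if every $E_j$ is a scaled and translated copy of $\Omega$.
\end{definition}

The task is to find a point of rank at most $V2^{-L}$, given $\alpha,V,L$ but not the funnel. The visible part of $E_j$ is an arbitrary measurable set, which may change with $j$.

\textbf{Notation:}
The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural unless a base is shown. We write $\gamma$ for the standard Gaussian measure on $\R^d$ and $\varphi$ for the standard normal density on $\R$.

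\section{Regenerating an Ellipsoid by Recombination}\label{sec:recomb}

Our first result says that any $\alpha$-fraction of an ellipsoid can breed offspring in any other $\alpha$-fraction, using an operator that does not know the ellipsoid.

Let $n$ be a perfect square. Take $(n+\sqrt n)/2$ weights $\omega_i$ equal to $1/\sqrt n$ and the other $(n-\sqrt n)/2$ equal to $-1/\sqrt n$. Then
\begin{equation}\label{eq:weights}
\sum_i\omega_i=\sum_i\omega_i^2=1.
\end{equation}
Let $T_0,\dots,T_n$ be independent and uniform on $[-w,w]$, where $w=(1+\log(2/\alpha))/\sqrt d$. The \emph{offspring} $O$ of the parents $Z,X_1,\dots,X_n$ is defined by
\begin{equation}\label{eq:offspring}
X_i'=Z+e^{T_i}(X_i-Z),\qquad Y=\sum_i\omega_iX_i',\qquad O=Z+e^{T_0}(Y-Z).
\end{equation}
This operator commutes with affine maps. Its middle step, applied to independent samples of any Gaussian, returns that Gaussian. The two dilations pass between the Gaussian and the uniform law on an ellipsoid.

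The \emph{round variant} takes $n=2$ and replaces the middle step by $Y=(X_1'+X_2')/2+G/\sqrt2$, with an independent $G\sim\gamma$. It commutes with translations.

\begin{theorem}[Recombination]\label{thm:recomb}
There is an absolute constant $C_0$ with the following property. Let $0<\alpha\le1/2$, and let $n$ be the least perfect square with $n\ge C_0\kappa(\alpha)$. Let $E\subset\R^d$ be an ellipsoid, and let $A,B\subset E$ each have volume at least $\alpha\vol E$. If the parents are independent and uniform on $E$, then
\[
\Pr(Z,X_1,\dots,X_n\in A\text{ and }O\in B)\ \ge\ \alpha^{Cn}/\sqrt d.
\]
If $E$ is a ball of radius $\sqrt d$, the round variant satisfies the same bound with $n=2$.
\end{theorem}

The number of parents does not depend on $d$. Its order can be read off an example. Scale $E$ to have unit variance in each direction, and let $A$ be a central slab, of width about $\alpha$. The weighted sum reaches distance about $\alpha\sqrt n$ from the slab, while a cap of mass $\alpha$ lies at distance about $\sqrt{\log(1/\alpha)}$. The theorem shows that, up to a constant factor, no pair of sets needs more parents than this count suggests.

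\section{Covering All Plausible Ellipsoids}\label{sec:cover}

If the parents are drawn from a set $S$, their offspring has a single law. By Theorem~\ref{thm:recomb}, this law reaches into every ellipsoid in which $S$ is dense. Its total mass is one, which limits how far those ellipsoids can spread.

\begin{theorem}[Covering]\label{thm:cover}
Let $0<\alpha\le1/2$, $V\ge1$, $v>0$, and let $S\subset\R^d$ have volume at most $Vv$. Let $K_1,\dots,K_N$ be ellipsoids of volume $v$ such that, for every $i$,
\[
\vol(K_i\cap S)\ge\alpha v,\qquad
\vol\big(K_i\setminus(K_1\cup\dots\cup K_{i-1})\big)\ge\alpha v.
\]
Then $N\le\sqrt d\,(V/\alpha)^{C\kappa(\alpha)}$. If the $K_i$ are translates of one another, then $N\le\sqrt d\,(V/\alpha)^C$.
\end{theorem}

Choosing the $K_i$ greedily gives one set, of volume at most $\sqrt d\,(V/\alpha)^{C\kappa(\alpha)}v$, that contains a $(1-\alpha)$-fraction of \emph{every} ellipsoid of volume $v$ in which $S$ has density at least $\alpha$.

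\section{EvoCover: Combining Selection and Covering}\label{sec:alg}

EvoCover keeps a search region that is a union of ellipsoids. Each stage samples the region uniformly and selects the best samples. It then considers the ellipsoids of the next volume that contain enough selected samples, and covers them greedily to form the next region (Algorithm~\ref{alg:main}).

Selection alone could discard most of the true ellipsoid at every stage. Covering restores nearly all of it, so these losses do not accumulate. Theorem~\ref{thm:cover} keeps the region small.

\begin{theorem}[Evaluation Budget]\label{thm:upper}
Let $0<\delta\le1/2$, and let $f$ have an $(\alpha,V,L)$-funnel. With probability at least $1-\delta$, EvoCover returns a point of rank at most $V2^{-L}$. It uses at most
\[
L\,d\,\big(d^2+\log(L/\delta)\big)\,(V/\alpha)^{C\kappa(\alpha)}
\]
evaluations, and uses their values only for comparisons. For round funnels, the round version of EvoCover has the same guarantee with $C$ in place of $C\kappa(\alpha)$.
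\end{theorem}

\section{Optimality of the Exponent}\label{sec:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $\alpha_0>0$ such that for all $\alpha\le\alpha_0$, $V\ge2$ and $d\ge\kappa(\alpha)\log V$, there is $L_0\le Cd\log d$ with the following property. Let $L\ge L_0$. Suppose a randomized algorithm makes at most $Q$ exact evaluations and, for every $f$ on the unit ball with an $(\alpha,V,L)$-funnel, returns a point of rank at most $V2^{-L}$ with probability at least $1/2$. Then
\[
Q\ge V^{c\kappa(\alpha)}.
\]
\end{theorem}

In this range of parameters, if also $V\ge1/\alpha$, the evaluation complexity is therefore $V^{\Theta(\kappa(\alpha))}$ up to a fixed polynomial in $d$ and $L$. Both $d$ and $L$ can be polynomial in $1/\alpha$ and $\log V$, so that factor does not hide the exponent.

The hard funnel is stretched in a hidden direction. At first only a central slab of it is visible, and the objective is radial. Later only a cap in the hidden direction is visible. This is the slab-and-cap example of Section~\ref{sec:recomb}.

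\section{A High Dimensional Application}\label{sec:app}

The trajectories in \cite{evograd} are drawn on Gallagher's landscapes, which are built from a minimum of quadratic wells. We consider wells of this kind when most evaluations may fail. A sublevel set of a quadratic, intersected with a ball, is usually not an ellipsoid. Dividing the objective by $1-\|x\|^2$ repairs this.

\begin{corollary}[Wells with Failed Evaluations]\label{cor:wells}
Let $\Omega$ be the unit ball and let $q_i(x)=(x-y_i)^\top H_i(x-y_i)$, $i=1,\dots,k$, be unknown. Assume that $0\prec H_1\preceq I$, that $\|y_1\|^2\le1/(2d)$, and that each $H_i$ is symmetric with ordered eigenvalues at least those of $H_1$. Let $\sigma\ge1$ and $0<\alpha,\varepsilon,\delta\le1/2$. Suppose that
\begin{enumerate}
\item $f\ge\min_iq_i$ on $\Omega$;
\item for every $t>0$, $f\le\sigma q_1$ on at least an $\alpha$-fraction of $\{x:q_1(x)\le t(1-\|x\|^2)\}$.
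\end{enumerate}
Given $k,\sigma,\alpha$, one can find $x$ with $f(x)\le\varepsilon$, with probability at least $1-\delta$, using
\[
(2k\sigma^{d/2}/\alpha)^{C\kappa(\alpha)}\cdot\mathrm{poly}\big(d,\log(1/\varepsilon),\log(1/\delta)\big)
\]
evaluations of $f$.
\end{corollary}

For fixed $\alpha$ and $\sigma=1+O(\log d/d)$, the budget is polynomial in $k$, $d$ and $\log(1/\varepsilon)$. The wells may have different orientations and any condition number, and an adversary may make $99\%$ of each ellipsoid in condition~2 return $+\infty$. This application uses function values and a known target value, zero.

\section{Conclusion}\label{sec:conclusion}

A nested ellipsoidal trend can be followed with a number of evaluations polynomial in $d$, $L$ and $V$ as soon as a constant fraction of it is visible. For small $\alpha$, the best exponent of $V$ has order $\alpha^{-2}\log(1/\alpha)$, and it becomes an absolute constant when the shape is known.

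The ratio $V$ can be exponential in $d$, and we make no claim that it is small on standard benchmarks. EvoCover also searches exhaustively over ellipsoids between batches of evaluations. Whether polynomial running time is possible for fixed $\alpha$ remains open. So does the extension to general convex funnels, for which we know no substitute for the recombination operator.

\appendix

\section{Full EvoCover Algorithm}

For each $j$, fix a finite family $\mathcal E_j$ of ellipsoids in $\Omega$ of measure $2^{-j}$, such that every ellipsoid $E\subset\Omega$ of that measure has some $\hat E\in\mathcal E_j$ with $|E\setminus\hat E|\le\alpha2^{-j}/16$. Such a family exists by compactness and does not depend on $f$. In the round version, both $E$ and $\hat E$ range over scaled translates of $\Omega$.

Let $N_*$ be the applicable bound of Theorem~\ref{thm:cover}, with $(\alpha/16,3V)$ in place of $(\alpha,V)$. Set
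\[
m=\big\lceil C(N_*/\alpha)^2\big(d^2+\log(L/\delta)\big)\big\rceil .
\]

\begin{algorithm}[h]
\caption{EvoCover}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $\Omega,\alpha,V,L,\delta$
\STATE $U_0\gets\Omega$
\FOR{$j=1,\dots,L$}
\STATE $v\gets2^{-j}$, \ $p\gets v/|U_{j-1}|$
\STATE \textbf{Sample:} evaluate $f$ at $m$ independent uniform points $x_1,\dots,x_m$ of $U_{j-1}$
\STATE \textbf{Select:} call $x_i$ \emph{elite} if $\#\{l:f(x_l)\le f(x_i)\}\le2Vpm$
\STATE \textbf{Fit:} call $E\in\mathcal E_j$ a \emph{candidate} if it contains at least $\alpha pm/2$ elite points
\STATE If there is no candidate, leave the loop
\STATE \textbf{Cover:} $U_j\gets\emptyset$
\WHILE{some candidate $E$ has $|E\setminus U_j|>\alpha v/16$}
\STATE $U_j\gets U_j\cup E$, for the first such $E$ in a fixed order
\ENDWHILE
\ENDFOR
\STATE \textbf{Return:} the best point evaluated
\end{algorithmic}
\end{algorithm}

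\section{Theoretical Analysis}

We write $h$ for differential entropy, and use the following standard facts.
\begin{enumerate}
\item[(F1)] A real random variable has variance at least $e^{2h}/(2\pi e)\ge e^{2h}/18$. If $X_i$ are independent random vectors with finite entropy and second moment, and $\sum\omega_i^2=1$, then $h(\sum\omega_iX_i)\ge\sum\omega_i^2h(X_i)$ (Shannon--Stam; see \cite{dct}).
\item[(F2)] For Borel $D\subset\R^d$, $\gamma(D)\,\gamma\{\operatorname{dist}(\cdot,D)\ge r\}\le e^{-r^2/4}$ \cite{maurey}.
\item[(F3)] Let $G,G'\sim\gamma$ be independent, $0<s<1$ and $0\le r\le1-s$. For functions $a,b\ge0$, $\E[a(G)\,b(rG+\sqrt{1-r^2}\,G')]\ge\|a\|_{L^s(\gamma)}\|b\|_{L^s(\gamma)}$ (reverse hypercontractivity \cite{borell}).
\item[(F4)] For a suitably measurable class of sets of VC dimension at most $D\ge1$, the empirical frequencies of $m$ independent samples are all within $C\sqrt{(D+\log(1/\delta))/m}$ of the true probabilities, with probability at least $1-\delta$ \cite{talagrand}. We use this only for finite classes and for the sublevel sets of one function.
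\item[(F5)] If $u$ is uniform on the unit sphere of $\R^d$, $x\ne0$ and $0\le\tau<1$, then $\Pr(\langle x,u\rangle\ge\tau\|x\|)\le e^{-d\tau^2/2}$ \cite{ball}.
\end{enumerate}

\subsection{Convolutions on the Line}

We first show that a convolution which is not too small at one point is not too small on a long interval around it. The proof combines the classical tools of exponential tilting and Fourier inversion \cite{petrov} with entropy bounds.

\begin{lemma}\label{lem:unit}
Let $0<\beta\le1/2$ and $n\ge C\kappa(\beta)$. Let $g_1,\dots,g_n:\R\to[0,1]$ be measurable, each vanishing outside an interval of length one, and let $F=g_1*\dots*g_n$. If $F(0)\ge\beta^n$, then $F(s)\ge(\beta/16)^n$ for all $|s|\le\beta n/40$.
\end{lemma}

\begin{proof}
Since $F(0)>0$, the intervals contain points that sum to zero. Translating the $g_i$ by these points leaves $F$ unchanged, so we may assume that each interval contains $0$.

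\emph{Step 1: tilting.} For $\lambda\in\R$ define
\[
\Lambda_i(\lambda)=\log\int e^{\lambda x}g_i(x)\,dx,\qquad
\Lambda=\sum_i\Lambda_i,\qquad
J=\frac{\lambda\Lambda'-\Lambda}{n}.
\]
The density $p_i(x)=e^{\lambda x-\Lambda_i}g_i(x)$ has mean $\Lambda_i'$, variance $\Lambda_i''$ and entropy $h_i\le0$. As $g_i\le1$, we have $h_i\ge\Lambda_i-\lambda\Lambda_i'$. Jensen's inequality and (F1) give
\begin{equation}\label{eq:entropy}
\sum_ih_i\ge-nJ,\qquad \sum_ie^{2h_i}\ge ne^{-2J},\qquad \Lambda''\ge ne^{-2J}/18.
\end{equation}
Now $J'=\lambda\Lambda''/n$. So $(e^{2J})'$ has the sign of $\lambda$ and absolute value at least $|\lambda|/9$. Integrating from $0$ gives $e^{2J}\ge\lambda^2/18$. Hence
\begin{equation}\label{eq:lip}
|\lambda|\le5e^{J},\qquad |(e^{-J})'|\le5\Lambda''/n.
\end{equation}

\emph{Step 2: the tilt with mean zero.} Multiplying every $g_i$ by $e^{\lambda x}$ does not change $F(0)$. Bound the factor with the largest $\Lambda_i$ by $e^{|\lambda|}$ and integrate the others. This gives
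\[
\beta^n\le F(0)\le\exp\big(|\lambda|+(1-1/n)\Lambda(\lambda)\big).
\]
The assumption on $n$ implies $(n-1)\log4>\log(1/\beta)+20/\beta$. Therefore $\Lambda>n\log(\beta/4)$ on $[-20/\beta,20/\beta]$. Let $\lambda_0$ minimize $\Lambda$ on this interval. Then $\lambda_0\Lambda'(\lambda_0)\le0$, so $J(\lambda_0)<\log(4/\beta)$. By \eqref{eq:lip}, $\lambda_0$ is an interior point, and thus $\Lambda'(\lambda_0)=0$.

\emph{Step 3: the tilt with mean $s$.} Integrate \eqref{eq:lip} from $\lambda_0$. Whenever $|\Lambda'(\lambda)|\le\beta n/40$, we obtain $e^{-J(\lambda)}\ge\beta/8$, and then $|\lambda|\le40/\beta$. So the increasing continuous function $\Lambda'$ leaves $[-\beta n/40,\beta n/40]$ on both sides, and some $\lambda$ has $\Lambda'(\lambda)=s$. Fix this $\lambda$ and put $q=p_1*\dots*p_n$. Then
\[
F(s)=e^{-nJ}q(s)\ge(\beta/8)^nq(s).
\]
It remains to prove $q(s)\ge2^{-n}$.

\emph{Step 4: a local limit estimate.} Put $K=\log(8/\beta)$. By \eqref{eq:entropy}, two indices, say $1$ and $2$, satisfy $-h_i\le2K$. For them $\int p_i\log^+p_i\le2K+1$. By Markov's inequality, the set $\{p_i\le e^{4K+2}\}$ has $p_i$-mass at least $1/2$. Replace $p_1,p_2$ by their normalized restrictions to these sets, which are bounded by $C\beta^{-4}$. The new convolution $\tilde q$ satisfies $q\ge\tilde q/4$.

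The density $\tilde q$ belongs to a sum of independent variables, each confined to a unit interval. Its mean is within $2$ of $s$. By \eqref{eq:entropy}, its variance $\sigma^2$ lies between $cn\beta^2-1$ and $n$. Let $\psi=\prod_i\psi_i$ be its characteristic function. By Plancherel's theorem, $\int|\psi_1\psi_2|\le C\beta^{-4}$, so
\[
\tilde q(s)=\frac1{2\pi}\int e^{-\mathrm{i}ts}\psi(t)\,dt.
\]

For $|t|\le1$, symmetrization and the bound $1-\cos y\ge y^2/3$ on $[-1,1]$ give $|\psi(t)|\le e^{-\sigma^2t^2/3}$. Along any sequence of such sums with $\sigma\to\infty$, Lindeberg's theorem and dominated convergence show that
\[
\frac{\sigma}{2\pi}\int_{-1}^1e^{-\mathrm{i}ts}\psi(t)\,dt\to\frac1{\sqrt{2\pi}}.
\]
Thus $|t|\le1$ contributes at least $1/(3\sigma)\ge1/(3\sqrt n)$ once $\sigma$ exceeds an absolute constant. The assumption on $n$ ensures this.

For $|t|>1$ and $i\ge3$, let $X\sim p_i$ and write $tX-\arg\psi_i(t)=\Theta+2\pi M$, with $\Theta\in[-\pi,\pi)$ and $M$ an integer. The variable $M$ takes at most $3|t|$ values, so $h_i+\log|t|\le h(\Theta)+\log(3|t|)$. By (F1),
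\[
1-|\psi_i(t)|=\E(1-\cos\Theta)\ge\frac2{\pi^2}\E\Theta^2\ge ce^{2h_i}.
\]
With \eqref{eq:entropy}, this gives $\prod_{i\ge3}|\psi_i(t)|\le Ce^{-cn\beta^2}$. The range $|t|>1$ therefore contributes at most $C\beta^{-4}e^{-cn\beta^2}$ in absolute value. This is at most $1/(6\sqrt n)$, because $n\beta^2\ge C\log(1/\beta)$. Hence $q(s)\ge1/(24\sqrt n)\ge2^{-n}$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $0<\beta\le1/2$, $n\ge C\kappa(\beta)$, $0\le g_i\le\varphi$ and $F=g_1*\dots*g_n$. If $F(0)\ge\beta^n$, then $F(s)\ge(\beta/48)^{3n}$ for all $|s|\le\beta n/120$.
\end{lemma}

\begin{proof}
For $l\in\mathbb Z$ let $u_l=\max_{[l,l+1]}\varphi\le1$. Then
\[
\sum_l\sqrt{u_l}=2(2\pi)^{-1/4}\sum_{l\ge0}e^{-l^2/4}<3.
\]
For $\mathbf l\in\mathbb Z^n$, let $F_{\mathbf l}$ be the convolution of the functions $g_i\mathbf 1_{[l_i,l_i+1)}$, and put $\Pi_{\mathbf l}=\prod_iu_{l_i}$. Since $F=\sum_{\mathbf l}F_{\mathbf l}$, some $\mathbf l$ satisfies $F_{\mathbf l}(0)\ge(\beta/3)^n\sqrt{\Pi_{\mathbf l}}$.

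The function $\tilde F=F_{\mathbf l}/\Pi_{\mathbf l}$ is a convolution of the kind in Lemma~\ref{lem:unit}, so $\tilde F\le1$. Thus $(\beta/3)^n/\sqrt{\Pi_{\mathbf l}}\le\tilde F(0)\le1$. It follows that $\Pi_{\mathbf l}\ge(\beta/3)^{2n}$ and $\tilde F(0)\ge(\beta/3)^n$. Apply Lemma~\ref{lem:unit} with $\beta/3$ and use $F\ge\Pi_{\mathbf l}\tilde F$.
\end{proof}

\subsection{Recombination of Gaussian Parents}

\begin{lemma}\label{lem:gauss}
Let $0<\beta\le1/2$, and let $a,b:\R^d\to[0,1]$ be Borel functions with $\gamma$-integrals at least $\beta$. Let $G,G_1,G_2,\dots$ be independent with law $\gamma$.
\begin{enumerate}
\item[(i)] If $n\ge C\kappa(\beta)$ is a perfect square and the $\omega_i$ are as in Section~\ref{sec:recomb}, then
\[
\E\Big[\prod_{i=1}^na(G_i)\cdot b\Big(\sum_i\omega_iG_i\Big)\Big]\ge\beta^{Cn}.
\]
\item[(ii)] $\E\big[a(G_1)a(G_2)\,b\big((G_1+G_2)/2+G/\sqrt2\big)\big]\ge\beta^{12}$.
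\end{enumerate}
\end{lemma}

\begin{proof}
(i) Scale $a$ down so that $\int a\,d\gamma=\beta$. The vector $Y=\sum\omega_iG_i$ has law $\gamma$ and is independent of the residuals $W_i=G_i-\omega_iY$. For every $y\in\R^d$ define
\[
P(y)=\E\prod_ia(\omega_iy+W_i),\qquad D=\{P\ge\beta^n/2\}.
\]
The expectation to be bounded is $\int Pb\,d\gamma$.

\emph{Step 1: most points are near $D$.} Let $\xi_1,\dots,\xi_n$ be independent with law $(a/\beta)\gamma$. Then $\bar\xi=\sum\omega_i\xi_i$ has law $(P/\beta^n)\gamma$, so $\Pr(\bar\xi\in D)\ge1/2$. By \eqref{eq:weights}, $\bar\xi$ has the same mean and covariance as $\xi_1$. By (F1), its entropy is at least that of $\xi_1$. Hence
\[
\KL(\bar\xi\,\|\,\gamma)\le\KL(\xi_1\,\|\,\gamma)\le\log(1/\beta).
\]
Data processing for the event $D$ bounds the left side below by $\frac12\log(1/\gamma(D))-\log2$. So $\gamma(D)\ge\beta^2/4$. By (F2), with $r=2\sqrt{\log(8/\beta^3)}$,
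\begin{equation}\label{eq:near}
\gamma\{\operatorname{dist}(\cdot,D)<r\}\ge1-\beta/2.
\end{equation}

\emph{Step 2: $P$ is bounded below near $D$.} Let $y=y'+r'e$, where $y'\in D$, $\|e\|=1$ and $0\le r'<r$. Condition on the components $W_i^\perp$ orthogonal to $e$, which are independent of the components along $e$. Define
\[
a_i(x)=a\big(\omega_iy'+W_i^\perp+\operatorname{sign}(\omega_i)\,x\,e\big),\qquad
F=(a_1\varphi)*\dots*(a_n\varphi).
\]
Let $\Psi(s)$ be the mean of $\prod_ia_i(x_i)$ under the standard Gaussian on $\R^n$ conditioned on $\sum x_i=s$. For every $s$,
\[
\Psi(s)=\sqrt{2\pi n}\;e^{s^2/(2n)}F(s),\qquad 0\le\Psi(s)\le1.
\]
The vector $(\operatorname{sign}(\omega_i)\langle W_i,e\rangle)_i$ has this conditional law with $s=0$. Passing from $y'$ to $y$ adds $r'/\sqrt n$ to each coordinate. Averaging over $W^\perp$, we get
\[
P(y')=\E\Psi(0),\qquad P(y)=\E\Psi(r'\sqrt n).
\]

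Since $y'\in D$, the event $\Psi(0)\ge\beta^n/4$ has probability at least $\beta^n/4$. On this event $F(0)\ge(\beta/2)^n$. The assumption on $n$ gives $r\sqrt n\le\beta n/240$. Lemma~\ref{lem:line}, applied with $\beta/2$, yields $\Psi(r'\sqrt n)\ge F(r'\sqrt n)\ge(\beta/96)^{3n}$. Thus
\[
P(y)\ge\tfrac14\beta^n(\beta/96)^{3n}.
\]
By \eqref{eq:near}, the integral of $b$ over such points $y$ is at least $\beta/2$. This proves (i).

(ii) Let $P(y)=\E[a(G_1)a(G_2)\mid(G_1+G_2)/\sqrt2=y]$. Then $0\le P\le1$ and $\int P\,d\gamma\ge\beta^2$. By (F3) with $r=1/\sqrt2$ and $s=1/4$, the expectation is at least $\|P\|_{1/4}\|b\|_{1/4}\ge\beta^8\beta^4$.
\end{proof}

\subsection{Recombination in an Ellipsoid}

\begin{proof}[Proof of Theorem~\ref{thm:recomb}]
By equivariance, take $E$ to be the centered ball of radius $\sqrt d$. Condition on $Z=z$, a point of $A$ in the interior of $E$. Use coordinates $x=z+e^t\theta$, with $\theta$ on the unit sphere. Let $\ell(\theta)\le2\sqrt d$ be the distance from $z$ to the boundary in direction $\theta$.

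Under the uniform law on $E$, the direction has density $\mu(\theta)=\ell(\theta)^d/(d\vol E)$ with respect to surface measure. Given $\theta$, the depth $\log\ell(\theta)-t$ is exponential with rate $d$. Remove from $A$ and $B$ the points of depth greater than $\log(2/\alpha)/d$, which form an $\alpha/2$ fraction of $E$. Let $a_0(\theta)$ and $b_0(\theta)$ be the conditional probabilities of the remaining sets given $\theta$. Then $\int\mu a_0\ge\alpha/2$ and $\int\mu b_0\ge\alpha/2$.

\emph{Comparison with the Gaussian.} In these coordinates, $\gamma$ has density
\[
\chi_\theta(t)=(2\pi)^{-d/2}\exp\big(d\,t-\|z+e^t\theta\|^2/2\big).
\]
Stirling's formula gives $\vol E\ge(2\pi e)^{d/2}/(3\sqrt d)$, so
\[
\chi_\theta(\log\ell)=\ell^d(2\pi e)^{-d/2}\ge\sqrt d\,\mu(\theta)/3.
\]
For $|t-\log\ell|\le1/\sqrt d$ we have $(\log\chi_\theta)''=-e^t\langle z,\theta\rangle-2e^{2t}\ge-65d$. Let $I_\theta$ be the interval of length $1/\sqrt d$ with endpoint $\log\ell$, lying to the right if $\chi_\theta'(\log\ell)\ge0$ and to the left otherwise. Taylor's theorem gives $\chi_\theta\ge c_0\sqrt d\,\mu(\theta)$ on $I_\theta$, where $c_0=e^{-33}/3$. Define
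\[
a(\theta,t)=\frac{c_0\sqrt d\,\mu(\theta)}{\chi_\theta(t)}\,a_0(\theta)\,\mathbf 1_{I_\theta}(t),
\]
and define $b$ from $b_0$ in the same way. Then $0\le a\le a_0\le1$ and $0\le b\le b_0\le1$. Both functions have $\gamma$-integral at least $\beta:=c_0\alpha/2$.

\emph{The dilations.} On each ray, every point of $I_\theta$ is within $w$, in the coordinate $t$, of every retained point of $A$ or $B$. This has two consequences.

First, on the event $X_i\in A$, the point $X_i'$ has density at least $\mu(\theta)a_0(\theta)/(2w)$ at $(\theta,t)$ for $t\in I_\theta$. Its sub-probability law therefore dominates $a\gamma/(2w\sqrt d)$.

Second, the conditional density of $t$ under the uniform law is at most $d$. So the retained part of $B$ on the ray $\theta$ has $t$-length at least $b_0(\theta)/d$. Hence $\Pr(O\in B\mid Y)\ge b(Y)/(2wd)$.

Given $z$, the $X_i'$ are independent. Choose $C_0$ large enough that Lemma~\ref{lem:gauss}(i) applies with this $\beta$. For the round variant use Lemma~\ref{lem:gauss}(ii). Since $\Pr(Z\in A)\ge\alpha$, the probability in the theorem is at least
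\[
\alpha\,(2w\sqrt d)^{-(n+1)}\,d^{-1/2}\,\beta^{Cn}.
\]
Finally, $2w\sqrt d=2+2\log(2/\alpha)\le\alpha^{-C}$ and $\beta\ge\alpha^C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
The sets $B_i=K_i\setminus\bigcup_{l<i}K_l$ are disjoint. Draw $n+1$ parents independently and uniformly from $S$, and form $O$ by \eqref{eq:offspring}. On $S\cap K_i$, the uniform density of $S$ is at least $1/V$ times that of $K_i$. Theorem~\ref{thm:recomb}, with $A=S\cap K_i$ and $B=B_i$, gives
\[
\Pr(O\in B_i)\ge V^{-(n+1)}\alpha^{Cn}/\sqrt d.
\]
The law of $O$ does not depend on $i$, so these probabilities sum to at most one. As $n\le C\kappa(\alpha)$, the first bound follows. If the $K_i$ are translates, one linear map turns them all into balls of radius $\sqrt d$. Then use the round variant, with $n=2$.
\end{proof}

\subsection{Evaluation Budget}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
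We maintain the invariant
\begin{equation}\label{eq:inv}
|U_j|\le N_*2^{-j},\qquad |E_j\setminus U_j|\le\tfrac\alpha8\,2^{-j}.
\end{equation}
It holds for $j=0$. Condition on the earlier stages and assume it for $j-1$. Write $U=U_{j-1}$ and $v=2^{-j}$, so that $p\ge1/(2N_*)$. Define
\[
S=\{\rho\le Vv\},\qquad
S'=\big\{x\in U:\ |\{y\in U:f(y)\le f(x)\}|\le3Vv\big\}.
\]
These sets are fixed before the new samples are drawn, and $|S'|\le3Vv$.

Ellipsoids are sign sets of quadratic polynomials, so they have VC dimension $O(d^2)$. Intersection with a fixed set does not increase this dimension. By (F4) and the choice of $m$, with probability at least $1-\delta/L$, empirical frequencies are within $\alpha p/16$ of their probabilities for all sublevel sets of $f$ and all sets $E\cap S$, $E\cap S'$ with $E\in\mathcal E_j$. Assume this event. The estimate for sublevel sets shows that every sample in $S$ is elite, and that every elite sample lies in $S'$.

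\emph{The funnel is retained.} Choose $\hat E\in\mathcal E_j$ with $|E_j\setminus\hat E|\le\alpha v/16$. Since $E_j\subset E_{j-1}$, the invariant gives $|E_j\setminus U|\le\alpha v/4$. Therefore
\[
|\hat E\cap S\cap U|\ge\alpha v-\tfrac{\alpha v}{4}-\tfrac{\alpha v}{16}=\tfrac{11}{16}\alpha v.
\]
So $\hat E\cap S$ contains at least $\frac{10}{16}\alpha pm$ samples, and $\hat E$ is a candidate. When covering ends, $|\hat E\setminus U_j|\le\alpha v/16$. Hence $|E_j\setminus U_j|\le\alpha v/8$.

\emph{The region stays small.} Every candidate $E$ satisfies $|E\cap S'|\ge(\alpha/2-\alpha/16)v$. Each ellipsoid added to $U_j$ contributes new measure greater than $\alpha v/16$. Theorem~\ref{thm:cover}, applied to $S'$ with parameters $(\alpha/16,3V)$, shows that at most $N_*$ ellipsoids are added. This proves \eqref{eq:inv} for $j$.

All stages succeed with probability at least $1-\delta$. The last stage then evaluates a point of $\{\rho\le V2^{-L}\}$, and the returned point is at least as good. The number of evaluations is at most $Lm$. This has the stated form because $\kappa(\alpha/16)\le C\kappa(\alpha)$ and $V/\alpha\ge2$.
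\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\kappa=\kappa(\alpha)$ and set
\[
R_0=\frac{\sqrt{\log V}}{8\alpha},\qquad
J=\lfloor(d-1)\log_2R_0\rfloor,\qquad
R=2^{J/(d-1)},
\]
\[
z=\tfrac12\sqrt{\log(1/\alpha)},\qquad
\tau=\frac{Rz}{\sqrt{2d}},\qquad
L_0=J+\lceil\log_2V\rceil+1.
\]
For small $\alpha_0$ we have $R_0\ge2$ and $R_0/2\le R\le R_0$. Hence
\begin{equation}\label{eq:Rz}
\frac{\kappa\log V}{1024}\le R^2z^2\le d.
\end{equation}
Also $R_0^2\le d$ and $\log V\le d$, so $L_0\le Cd\log d$.

\emph{The instances.} Fix a unit vector $u$. For $j\le J$, let $E_j$ be the centered ellipsoid with semi-axis $1$ along $u$ and all other semi-axes $2^{-j/(d-1)}$. For $j>J$, let $E_j=2^{-(j-J)/d}E_J$. These ellipsoids are nested and $|E_j|=2^{-j}$. Let $\|\cdot\|_u$ be the norm with unit ball $E_J$, and define
\[
\Gamma_u=\{x\ne0:\langle x,u\rangle\ge\tau\|x\|\},\qquad f_0(x)=\max(\|x\|,2^{-J/d}),
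\]
\[
f_u(x)=\begin{cases}\|x\|_u-2,&x\in\Gamma_u\cap E_J,\\ f_0(x),&\text{otherwise.}\end{cases}
\]

\emph{The $E_j$ form a funnel of $f_u$.} Let $\xi$ be uniform in the unit ball, with first coordinate along $u$. The variable $t=\sqrt d\,\xi_1$ has density $c_d(1-t^2/d)^{(d-1)/2}$, where $c_d\ge1/\sqrt{2\pi}$. This density is at least $e^{-t^2}/3$ for $t^2\le d/2$. For small $\alpha_0$ it follows that
\[
\Pr(|t|\le8\alpha)\ge\frac{16\alpha}{3e}\ge\alpha,\qquad
\Pr(t\ge z)\ge\frac{e^{-(z+1)^2}}3\ge\frac{\sqrt\alpha}{3e^2}\ge\alpha.
\]

Let $j<J$ and $s=2^{-j/(d-1)}\ge1/R$. The point $x=(\xi_1,s\xi_\perp)$ is uniform in $E_j$. If $|t|\le8\alpha$, then
\[
\|x\|^d\le s^d(1+R^2t^2/d)^{d/2}\le\sqrt V\,2^{-j}.
\]
Every $y$ with $f_u(y)\le f_u(x)$ lies in $E_J$ or has $\|y\|\le f_0(x)$. Therefore $\rho(x)\le(\frac12+\sqrt V)2^{-j}\le V2^{-j}$.

Let $j\ge J$. A uniform point of $E_j$ is a positive multiple of $(R\xi_1,\xi_\perp)$. If $t\ge z$, then by \eqref{eq:Rz},
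\[
\frac{\langle x,u\rangle}{\|x\|}\ge\frac{Rz/\sqrt d}{\sqrt{1+R^2z^2/d}}\ge\tau.
\]
So $\Gamma_u$ contains at least an $\alpha$-fraction of $E_j$, and each point of $\Gamma_u\cap E_j$ has rank at most $|E_j|$. Thus $f_u$ has an $(\alpha,V,L)$-funnel for every $L$.

\emph{The cone is hard to find.} Every point outside $\Gamma_u$ has rank at least $2^{-J}>V2^{-L}$. Choose $u$ uniformly at random, and run the algorithm on $f_0$. Its queries and output, at most $Q+1$ points, are independent of $u$. If none lies in $\Gamma_u$, the run on $f_u$ with the same random seed is identical and fails. By (F5) and \eqref{eq:Rz},
\[
\tfrac12\le(Q+1)e^{-R^2z^2/4}\le(Q+1)V^{-\kappa/4096}.
\]
For small $\alpha_0$ this gives $Q\ge V^{c\kappa}$.
\end{proof}

\subsection{Wells with Failed Evaluations}

\begin{proof}[Proof of Corollary~\ref{cor:wells}]
Run EvoCover on $\tilde f(x)=f(x)/(1-\|x\|^2)$, with $\tilde f=+\infty$ on the boundary. All ranks below refer to $\tilde f$. The sets
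\[
K_i(t)=\{x:\|x\|^2+q_i(x)/t\le1\}
\]
lie in $\Omega$ and increase with $t$. Completing the square gives
\[
|K_i(t)|=(1-m_i)_+^{d/2}\det(I+H_i/t)^{-1/2},
\]
where $m_i=\min_x(\|x\|^2+q_i(x)/t)\in[0,\|y_i\|^2]$. Put $\Delta(t)=\det(I+H_1/t)^{-1/2}$. The assumptions imply
\[
|K_i(t)|\le\Delta(t),\qquad |K_1(t)|\ge\Delta(t)/2,\qquad \Delta(\sigma t)\le\sigma^{d/2}\Delta(t).
\]

By condition~2, $\tilde f\le\sigma t$ on an $\alpha$-fraction of the ellipsoid $K_1(t)$. By condition~1, the set $\{\tilde f\le\sigma t\}$ lies in $\bigcup_iK_i(\sigma t)$. Its measure is thus at most $V|K_1(t)|$, with $V=2k\sigma^{d/2}$. As $|K_1(t)|$ varies continuously from $0$ to $1$, the function $\tilde f$ has an $(\alpha,V,L)$-funnel for every $L$.

Any point with $\tilde f\ge\varepsilon$ has rank at least
\[
\alpha|K_1(\varepsilon/\sigma)|\ge\tfrac\alpha2(1+\sigma/\varepsilon)^{-d/2}.
\]
Choose $L=O(\log(V/\alpha)+d\log(1/\varepsilon))$ so that $V2^{-L}$ is smaller than this. Theorem~\ref{thm:upper} then returns a point with $f\le\tilde f<\varepsilon$, within the stated budget.
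\end{proof}

\end{document}
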